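# An Exact Scaled Relative Graph Criterion for Robust Stability of Causal Nonsmooth Feedback Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when compact bounds on the Scaled Relative Graphs (SRGs) of two causal operators on continuous-time $L_2$ guarantee that their feedback interconnection is well posed and incrementally stable. The bounds must be separated after filling in every circle that they contain and that is centred on the real axis. No homotopy, chord property or differentiability is assumed. The condition is sufficient in every signal dimension and necessary for complex-valued signals. We extend it to $N$ operators coupled by constant real gains, where it is necessary in signal dimension $2N$, and we compute the worst-case incremental gain.

## I. Introduction

The Nyquist criterion asks two things of a return ratio. Its diagram must avoid $-1$, and it must wind around $-1$ the correct number of times. The first condition bounds the closed loop gain on those inputs for which a finite energy solution exists. The second makes such a solution exist for every input.

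Chaffey, Forni and Sepulchre [1] carried this picture over to nonlinear operators, using the SRG of Ryu, Hannah and Yin [2]. Their main theorem [1, Thm. 2], as corrected in [3], concerns two operators of finite incremental gain. The loop is incrementally stable if $\operatorname{SRG}(H_1)^{-1}$ stays a uniform distance from $-\tau\mathcal S$ for all $\tau\in(0,1]$, where $\mathcal S\supseteq\operatorname{SRG}(H_2)$ has the chord property. The homotopy in $\tau$ takes the place of the winding condition.

These hypotheses have since been relaxed in several ways. Chen, Khong and Sepulchre [4] remove the chord property, and also the homotopy when SRG bounds hold on every finite horizon. In [5] they allow general homotopies and unbounded operators. For non-incremental graphs bounded by discs around the origin, the homotopy is removed in [6]. All of these results assume well-posedness. Krebbekx, Tóth and Das [7] prove well-posedness from the winding number of an LTI component and a star-shaped bound on the nonlinearity. Sufficient conditions for larger interconnections are given in [8], by homotopy, and in [9], for LTI components.

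The objective of this paper is to find the exact replacement for the winding condition when the operators are causal and known only through compact SRG bounds $K_1,K_2$. Let $\widehat K$ be $K$ together with every disc, centred on the real axis, whose boundary lies in $K$. Our main result (Theorem 1) is that all such loops are well posed and incrementally stable if and only if
$$\widehat K_1^{-1}\cap-\widehat K_2=\varnothing .$$
Necessity is shown with first order LTI systems on $L_2(\mathbb C)$. In particular, an SRG may surround the critical point, provided it contains no such circle around it. Theorem 2 gives the corresponding exact condition, and the worst-case gain, for networks with constant coupling.

Circles appear because the SRG of a linear operator is hyperbolically convex [10]. For differentiable operators, it is classical to deduce solvability from invertibility of the linearizations [11], [12]. Saturations and dead zones are not differentiable, however, and invertibility almost everywhere is not enough, as $u\mapsto|u|$ shows. We use causality in place of smoothness. Local behaviors seen in different time windows are combined into a single linearization (Proposition 1), to which convexity applies. Placing worst-case signals in successive windows is an idea familiar from the lossless S-procedure [13]. Here it is carried out without time invariance.

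Section II fixes notation, and Section III relates SRGs to the solvability of equations. Section IV contains the stability theorems. Two examples follow in Sections V and VI, and Section VII concludes. Proposition 1 is proved in the Appendix.

## II. Background and preliminaries

### A. Signals, operators and stability

Hilbert spaces are real and separable, and $B(x,r)$ is an open ball. We write $L_2^n=L_2(\mathbb R_{\ge0};\mathbb R^n)$ and identify $L_2(\mathbb C)$ with $L_2^2$. The norm of a signal restricted to a set of times $W$ is $\|\cdot\|_W$.

An *operator* is single valued and everywhere defined. It is *causal* if, for every $T$, inputs that agree on $[0,T)$ give outputs that agree on $[0,T)$. Its *incremental gain* is its Lipschitz constant. A map $\Phi$ is *$\delta$-expanding* on $U$ if $\|\Phi(u)-\Phi(u')\|\ge\delta\|u-u'\|$ for all $u,u'\in U$.

**Definition 1.** An interconnection is *stable* if its equations have exactly one $L_2$ solution for each $L_2$ input, and the solution map is causal with finite incremental gain.

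Stability thus includes well-posedness.

### B. Scaled relative graphs

For $u\neq0$, let
$$z(u,y)=\frac{\|y\|}{\|u\|}e^{j\angle(u,y)},\qquad \angle(u,y)\in[0,\pi],$$
with $z(u,0)=0$. The set $\operatorname{SRG}_U(G)$ consists of the points $z(u-u',G(u)-G(u'))$, for distinct $u,u'\in U$, and their conjugates. We omit $U$ when it is the whole space. Splitting $y$ and $y'$ into components parallel and orthogonal to $u$ gives
$$\|y-y'\|\ge|z(u,y)-z(u,y')|\,\|u\|.\tag{1}$$

A *complex structure* is a bounded linear $J$ with $J^*=-J$ and $J^2=-I$. For $\lambda\in\mathbb C$, put $\lambda_J=(\operatorname{Re}\lambda)I+(\operatorname{Im}\lambda)J$. Then $\|\lambda_Ju\|=|\lambda|\|u\|$, $\lambda_J^*=\lambda_{-J}$ and $\operatorname{SRG}(\lambda_J)=\{\lambda,\bar\lambda\}$. By (1),
$$G-\lambda_J\ \text{ is }\ \operatorname{dist}(\lambda,\operatorname{SRG}_U(G))\text{-expanding on }U.\tag{2}$$

In even or infinite dimension, given $u\ne0$ and $y$,
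$$y=z(u,y)_J\,u\quad\text{for some complex structure }J.\tag{3}$$
Indeed, write $y=au+bw$ with $b\ge0$, $w\perp u$ and $\|w\|=\|u\|$. Set $Ju=w$ and $Jw=-u$, and pair off an orthonormal basis of $\{u,w\}^\perp$ in the same way.

The *local SRG* of a Lipschitz operator $G$ at $x$ is
$$Z(G,x)=\bigcap_{r>0}\operatorname{cl}\operatorname{SRG}_{B(x,r)}(G).$$
By compactness, any neighborhood of $Z(G,x)$ contains $\operatorname{SRG}_{B(x,r)}(G)$ for small $r$.

### C. Regions and hulls

A *region* is a nonempty compact subset of $\mathbb C$, symmetric about the real axis. We write $K^{-1}=\{1/z: z\in K,\ z\neq0\}$. A region is *filled* if its complement is connected. Adding to $K$ the bounded components of its complement gives a filled region, $\operatorname{fill}(K)$.

**Definition 2.** The *circular hull* $\widehat K$ of a region $K$ is the union of $K$ and all closed discs, centred on the real axis, whose boundaries lie in $K$.

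A limit of circles in $K$ is a circle or a point in $K$, so $\widehat K$ is a region. Clearly $K\subseteq\widehat K\subseteq\operatorname{fill}(K)$.

Let $\Pi(z)=(\operatorname{Re}z,|z|^2)$. This map sends circles centred on the real axis to line segments. A region $C$ is *h-convex* if $\Pi(C)$ is convex. This is the hyperbolic convexity of [1], in different coordinates.

We use two classical results.

* **Ekeland's principle** [14]. If $f\ge0$ is continuous on a Hilbert space and $\epsilon>0$, there is an $x$ with $f(x+h)\ge f(x)-\epsilon\|h\|$ for all $h$.
* **Brickman's theorem** [15]. A pair of real quadratic forms maps the unit sphere of $\mathbb R^d$, $d\ge3$, onto a convex subset of $\mathbb R^2$.

## III. Scaled relative graphs and solvability

Throughout this section, $X$ is an infinite dimensional Hilbert space.

### A. Continuation along complex gains

We begin with a standard perturbation argument.

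**Lemma 1.** *Let $\Phi:B(x,r)\to X$ be continuous, open and $\delta$-expanding, with $\delta>0$. Then:*

1. *the range of $\Phi$ contains $B(\Phi(x),\delta r)$;*
2. *$\Phi+\Psi$ is open whenever $\Psi$ has Lipschitz constant less than $\delta$.*

*Proof.* 1) Suppose $\Phi(u_k)\to w\in B(\Phi(x),\delta r)$. Then $(u_k)$ is Cauchy, and its limit is within $\|w-\Phi(x)\|/\delta<r$ of $x$. The range therefore meets this ball in a nonempty set that is open and relatively closed.

2) Let $\theta\delta$ be the Lipschitz constant of $\Psi$, and fix $u_0\in B(x,r)$. For all small $s$, $\Phi^{-1}$ is defined on the closed ball of radius $s$ about $\Phi(u_0)$. If $\|b-(\Phi+\Psi)(u_0)\|\le(1-\theta)s$, then $w\mapsto b-\Psi(\Phi^{-1}(w))$ is a contraction of that ball into itself. Its fixed point gives a solution of $(\Phi+\Psi)(u)=b$ within $s/\delta$ of $u_0$. ∎

Let $G:X\to X$ be $L$-Lipschitz, let $Q$ be a filled region, and let $\lambda\notin Q$. Subdividing a path in $\mathbb C\setminus Q$ gives $\delta>0$ and points $\lambda_0,\dots,\lambda_\ell=\lambda$ with
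$$|\lambda_0|\ge L+\delta,\qquad|\lambda_k-\lambda_{k-1}|\le\delta/2,\qquad\operatorname{dist}(\lambda_k,Q)\ge2\delta .$$
We call this a *chain* to $\lambda$ outside $Q$.

**Lemma 2.** *Given a chain and a complex structure $J$, let $\Phi_k=G-(\lambda_k)_J$. Then $\Phi_0$ is open and $\delta$-expanding on $X$. If $\Phi_0,\dots,\Phi_{k-1}$ are $\delta$-expanding on an open ball, then $\Phi_k$ is open and $\delta/2$-expanding on that ball.*

*Proof.* The expansion bounds follow from the triangle inequality. For openness, apply Lemma 1(2) first to $-(\lambda_0)_J$ perturbed by $G$, and then to each step of the chain. ∎

The next lemma says that an approximate normal vector to the graph of $G$ is constrained by the filled local SRG. It is in the spirit of coderivative criteria for openness [16].

**Lemma 3.** *Let $G:X\to X$ be Lipschitz, with $Z(G,x)$ contained in a filled region $Q$. Suppose $p,q\in X$ and $\beta\ge0$ satisfy*
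$$\langle q,h\rangle-\langle p,G(x+h)-G(x)\rangle\ge-\beta\|h\|$$
*for all small $h$. Then $\|q-\mu_Jp\|\le\beta$ for some $\mu\in Q$ and some complex structure $J$.*

*Proof.* If $p=0$, taking $h=-tq$ with small $t>0$ gives $\|q\|\le\beta$. Otherwise, use (3) to write $q=\lambda_Jp$. We may assume $\rho=\operatorname{dist}(\lambda,Q)>0$. With $\Phi=G-\lambda_{-J}$, the hypothesis reads
$$\langle p,\Phi(x+h)-\Phi(x)\rangle\le\beta\|h\|.$$

Take a chain to $\lambda$ outside $Q$, and let $0<\rho'<\rho$. By (2), on a small ball about $x$, every $G-(\lambda_k)_{-J}$ is $\delta$-expanding and $\Phi$ is $\rho'$-expanding. By Lemma 2, $\Phi$ is open there. For small $t>0$ we can therefore solve $\Phi(x+h)-\Phi(x)=tp$, with $\|h\|\le t\|p\|/\rho'$. This gives $\rho'\|p\|\le\beta$. Let $\rho'\to\rho$, and take $\mu\in Q$ nearest to $\lambda$. ∎

### B. Linear operators

Part 1 of the following lemma is known [10].

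**Lemma 4.** *Let $D$ be a bounded linear operator on $X$.*

1. *The region $\operatorname{cl}\operatorname{SRG}(D)$ is h-convex.*
2. *Every h-convex region $C$ satisfies $\operatorname{fill}(C)=\widehat C$.*
3. *If $D$ is block lower triangular on an orthogonal sum $X_1\oplus\dots\oplus X_m$ of infinite dimensional spaces, each diagonal block satisfies $\operatorname{SRG}(D_{\nu\nu})\subseteq\operatorname{fill}(\operatorname{cl}\operatorname{SRG}(D))$.*

*Proof.* 1) We have $\Pi(\operatorname{SRG}(D))=\{(\langle u,Du\rangle,\|Du\|^2):\|u\|=1\}$. Apply Brickman's theorem on three dimensional subspaces, and take closures.

2) Let $\lambda\in\operatorname{fill}(C)\setminus C$. Separating $\Pi(\lambda)$ from $\Pi(C)$ gives a set $\{z:a\operatorname{Re}z+b|z|^2<c\}$ that contains $\lambda$ and misses $C$. This set is connected, so it lies in a bounded component of $\mathbb C\setminus C$. It is therefore a disc centred on the real axis. Both real rays from its centre must meet $C$, say at $s_1<s_2$. By h-convexity, $C$ contains the circle with diameter $[s_1,s_2]$, and this circle encloses $\lambda$.

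3) Let $0\ne h\in X_\nu$, and write $D_{\nu\nu}h=\lambda_Jh$ by (3). Suppose $\lambda\notin\operatorname{fill}(\operatorname{cl}\operatorname{SRG}(D))$. The space $X'=\bigoplus_{l>\nu}X_l$ is invariant under $D$, so the SRG of $D|_{X'}$ lies in $\operatorname{SRG}(D)$. Extend $J$ by any complex structure on $X'$. By (2) and Lemma 2, $D-\lambda_J$ is open on $X'$, and hence maps $X'$ onto itself. (This is trivial if $\nu=m$.) Since $(D-\lambda_J)h\in X'$, there is an $h'\in X'$ with $(D-\lambda_J)(h+h')=0$. Then $\lambda\in\operatorname{SRG}(D)$, a contradiction. ∎

### C. Causal operators on time windows

Let $H$ be causal and Lipschitz on $L_2^n$. Given a *window* $W=[a,b)$ and a past input $p\in L_2[0,a)$, define an operator on $L_2(W)$ by
$$H_{W,p}(v)=H(p+v)|_W,$$
where $p$ and $v$ are extended by zero. The local SRG of $H$ on $W$, along the input $x$, is
$$Z_W(H,x)=Z\big(H_{W,\,x|_{[0,a)}},\,x|_W\big).$$

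The SRG of $H$ need not be h-convex. Nevertheless, behaviors on different windows are all accounted for by a single h-convex subset of its closure.

**Proposition 1.** *Let $H$ be causal and Lipschitz on $L_2^n$, and let $x\in L_2^n$. Suppose finitely many disjoint windows $W_\nu$ and filled regions $Q_\nu$ satisfy $Z_{W_\nu}(H,x)\not\subseteq Q_\nu$. Then there is an h-convex region $C\subseteq\operatorname{cl}\operatorname{SRG}(H)$ such that $\widehat C\not\subseteq Q_\nu$ for every $\nu$.*

The proof is in the Appendix. As a consequence, almost all of the time axis can be covered by a bounded number of windows on which Lemma 3 applies with $Q$ close to the circular hull.

**Proposition 2.** *Given regions $K_1,\dots,K_N$ and $\kappa>0$, there is an integer $m$ with the following property. Let $H_i$ be causal on $L_2^n$ with $\operatorname{SRG}(H_i)\subseteq K_i$, let $x_i\in L_2^n$, and let $\eta>0$. Then there are at most $m$ disjoint windows such that:*

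1. *they cover $[0,1/\eta]$, apart from a set of measure at most $2m\eta$;*
2. *for each of these windows $W$ and each $i$, $Z_W(H_i,x_i)$ lies in a filled region contained in the $\kappa$-neighborhood of $\widehat K_i$.*

*Proof.* Let $C\subseteq K_i$ be an h-convex region, and let $C_s$ be its closed $s$-neighborhood. Any point outside $\operatorname{fill}(C)$ is joined to infinity by a path at positive distance from $C$. Hence, as $s\to0$, the compact sets $\operatorname{fill}(C_s)$ decrease to $\operatorname{fill}(C)=\widehat C\subseteq\widehat K_i$. Fix $s$ so that $\operatorname{fill}(C_s)$ lies in the $\kappa$-neighborhood of $\widehat K_i$. This filled region contains $\widehat{C'}$ for every region $C'$ within Hausdorff distance $s$ of $C$.

The h-convex regions in $K_i$ form a compact set in the Hausdorff metric. We thus obtain finitely many filled regions $Q_{i,1},\dots,Q_{i,m_i}$, in the $\kappa$-neighborhood of $\widehat K_i$, such that
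$$\text{every h-convex region }C\subseteq K_i\text{ has }\widehat C\subseteq Q_{i,k}\text{ for some }k.\tag{4}$$
Put $m=\sum_im_i$.

We now move forward in time, starting from $a=0$ with counters $k_1=\dots=k_N=1$. Call $[a,b)$ *good* if $Z_{[a,b)}(H_i,x_i)\subseteq Q_{i,k_i}$ for all $i$. Let $b^*$ be the supremum of the finite $b>a$ for which $[a,b)$ is good, with $b^*=a$ if there are none.

* If $b^*=\infty$, record a good window $[a,b)$ with $b>1/\eta$, and stop.
* If $b^*<\infty$, record a good window $[a,b)$ with $b>b^*-\eta$, unless $b^*=a$. The window $[a,b^*+\eta)$ fails the inclusion for some $i$. Increase that counter $k_i$ by one, replace $a$ by $b^*+\eta$, and repeat.

No counter $k_i$ can exceed $m_i$. If it did, we would have $m_i$ disjoint windows on which $H_i$ fails the inclusions in $Q_{i,1},\dots,Q_{i,m_i}$ respectively, and Proposition 1 would contradict (4). The procedure therefore stops within $m$ rounds. Each round before the last leaves a gap of length at most $2\eta$. ∎

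## IV. Feedback analysis with circular hulls

### A. An exact separation theorem

Consider the negative feedback interconnection
$$u_1+y_2=d_1,\qquad u_2-y_1=d_2,\qquad y_i=H_i(u_i).\tag{5}$$

**Theorem 1.** *Let $K_1,K_2$ be regions, and suppose*
$$\widehat K_1^{-1}\cap-\widehat K_2=\varnothing.\tag{6}$$
*Then (5) is stable for every $n$ and all causal operators $H_i$ on $L_2^n$ with $\operatorname{SRG}(H_i)\subseteq K_i$. For fixed $d_2$, the incremental gain from $d_1$ to $y_1$ is at most $1/r$, where $r=\operatorname{dist}(K_1^{-1},-K_2)$. This bound is attained on $L_2(\mathbb C)$.*

*Conversely, if (6) fails, there are stable LTI systems $H_i$ on $L_2(\mathbb C)$, of order at most one and with $\operatorname{SRG}(H_i)\subseteq K_i$, for which (5) has no $L_2$ solution for some input.*

We prove this after its generalization to networks.

**Remark 1.** The homotopy condition of [1], [3] implies (6), with $K_i=\operatorname{cl}\operatorname{SRG}(H_i)$. Indeed, it implies that the product set $K_1K_2$ misses $(-\infty,-1]$. Suppose $z_1z_2=-1$ with $z_i\in\operatorname{fill}(K_i)$. Moving radially outward gives $t_i\ge1$ with $t_iz_i\in K_i$, so $-t_1t_2\in K_1K_2$, a contradiction. Section V shows that (6) is strictly weaker.

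### B. A network stability theorem

Let $E,M$ be real $N\times N$ matrices, acting on $N$-tuples of vectors by linear combination. Consider the network
$$Eu+My=d,\qquad y_i=H_i(u_i),\quad i=1,\dots,N.\tag{7}$$
For regions $K=(K_1,\dots,K_N)$, let $\mathcal D(K)$ be the set of matrices
$$\Lambda=\operatorname{diag}\big((\lambda_1)_{J_1},\dots,(\lambda_N)_{J_N}\big),$$
where $\lambda_i\in K_i$ and each $J_i$ is a complex structure on $\mathbb R^{2N}$. This set is compact and closed under transposition.

**Theorem 2.** *The following are equivalent.*

* (a) *$E+M\Lambda$ is nonsingular for every $\Lambda\in\mathcal D(\widehat K)$.*
* (b) *The network (7) is stable for every $n$ and all causal operators $H_i$ on $L_2^n$ with $\operatorname{SRG}(H_i)\subseteq K_i$.*
* (c) *For $n=2N$ and all stable rational LTI systems $H_i$ with $\operatorname{SRG}(H_i)\subseteq K_i$, (7) has an $L_2$ solution for every $d$.*

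*In this case, for real matrices $E',M'$, the largest incremental gain from $d$ to $E'u+M'y$ among the networks in (b) is*
$$\max_{\Lambda\in\mathcal D(K)}\big\|(E'+M'\Lambda)(E+M\Lambda)^{-1}\big\|.\tag{8}$$

*Proof.* Assume (a). Let $\sigma>0$ be the minimum over $\mathcal D(\widehat K)$ of the smallest singular value of $E+M\Lambda$. Let $L$ bound the moduli of the points of the $K_i$, so that each $H_i$ is $L$-Lipschitz. Put $\Phi(u)=Eu+MH(u)$. We prove (b) in four steps.

*Step 1: uniqueness and gain.* The $2N$ increments $\Delta u_i,\Delta y_i$ between two trajectories span a space of dimension at most $2N$. Embed it isometrically in $\mathbb R^{2N}$. By (3), we then have $\Delta y=\Lambda\,\Delta u$ for some $\Lambda\in\mathcal D(K)$. So $\Phi$ is $\sigma$-expanding, and (8) bounds the gain. The bound is attained by taking the $H_i$ to be the blocks of a maximizing $\Lambda$.

*Step 2: a dual inequality.* Let $e=(e_1,\dots,e_N)$ have entries in an infinite dimensional Hilbert space. Let $\Lambda=\operatorname{diag}((\mu_i)_{J_i})$, with $\mu_i\in\widehat K_i$ and complex structures $J_i$ on that space. Then
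$$\|E^\top e+\Lambda M^\top e\|\ge\sigma\|e\|.\tag{9}$$
To see this, embed the span of the vectors $e_i$ and $(\Lambda M^\top e)_i$ in $\mathbb R^{2N}$. By (3), we may replace $\Lambda$ by some $\Lambda'\in\mathcal D(\widehat K)$. The matrix $E^\top+\Lambda'M^\top$ is the transpose of $E+M\Lambda'^\top$, which gives (9).

*Step 3: existence.* Fix $\kappa>0$ with $\kappa\|M\|\le\sigma/2$, and let $m$ be given by Proposition 2. Suppose $d$ is not in the range of $\Phi$, and let $\epsilon>0$. Apply Ekeland's principle to $f(u)=\|\Phi(u)-d\|$, to obtain a point $x$. Let $e=(\Phi(x)-d)/f(x)$, so that $\|e\|=1$. Since $\Phi$ is Lipschitz,
$$f(x+h)=f(x)+\langle e,\Phi(x+h)-\Phi(x)\rangle+O(\|h\|^2).$$
With $q=E^\top e$ and $p=-M^\top e$, it follows that, for small $h$,
$$\langle q,h\rangle-\langle p,H(x+h)-H(x)\rangle\ge-2\epsilon\|h\|.\tag{10}$$

Apply Proposition 2 at $x$, to obtain windows $W_1,\dots,W_k$ in increasing order of time, with $k\le m$. By absolute continuity of the integral, we may take $\eta$ so small that $e$ has norm at most $\epsilon$ outside their union.

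Fix one window $W=[a,b)$ and one index $i$. In (10), let $h$ have only an $i$th component, supported in $W$. By causality, the output increment vanishes before $a$, and on $W$ it is an increment of the window operator. Its norm after $b$ is at most $L\|h\|$. Lemma 3 therefore applies to the window operator, with the vectors $p_i|_W,q_i|_W$ and
$$\beta=2\epsilon+L\|M\|\,\|e\|_{[b,\infty)}.$$
Moving the resulting $\mu$ by at most $\kappa$, we find $\mu_i\in\widehat K_i$ and a complex structure $J_i$ on $L_2(W)$ with
$$\big\|q_i|_W-(\mu_i)_{J_i}\,p_i|_W\big\|\le\beta+\kappa\|p_i\|_W.$$
Applying (9) to $e|_W$ gives $\sigma\|e\|_W\le\sqrt N\beta+\kappa\|M\|\|e\|_W$. Hence
$$\|e\|_W\le\alpha\big(\epsilon+\|e\|_{[b,\infty)}\big),\qquad\alpha=\frac{2\sqrt N}{\sigma}\max\{2,L\|M\|\}.\tag{11}$$

Let $s_\nu=\epsilon+\sum_{l>\nu}\|e\|_{W_l}$. This bounds the norm of $e$ after $W_\nu$, so (11) gives $s_{\nu-1}\le(1+2\alpha)s_\nu$. Since $s_k=\epsilon$,
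$$1=\|e\|\le s_0\le(1+2\alpha)^m\epsilon.$$
Neither $\alpha$ nor $m$ depends on $\epsilon$, so this is a contradiction for small $\epsilon$. Thus $\Phi$ is onto.

*Step 4: causality.* Let $d,d'$ agree on $[0,T)$, and let $u=\Phi^{-1}(d)$. The window operators on $[T,\infty)$ with pasts $u_i|_{[0,T)}$ are causal. Their SRGs lie in $K_i$, because the corresponding increments of $H_i$ vanish before $T$. By Step 3, their network has a solution for the input $d'|_{[T,\infty)}$. Appending it to $u|_{[0,T)}$ gives a solution of $\Phi(u')=d'$, which is unique by Step 1. So $\Phi^{-1}$ is causal, and (b) holds.

Clearly (b) implies (c). To show that (c) implies (a), we adapt the all-pass construction used for the converse small gain theorem [17]. Suppose $E+M\Lambda$ is singular, with $\Lambda\in\mathcal D(\widehat K)$. If $\lambda_i\in K_i$, let $H_i=(\lambda_i)_{J_i}$. Otherwise, $\lambda_i=c+\rho\theta\omega$, where $c\in\mathbb R$, $|\omega|=1$, $0\le\theta<1$, and the circle $|z-c|=\rho$ lies in $K_i$. In that case, let
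$$H_i(s)=cI+\rho\,\frac{a-s}{a+s}\,\omega_{J_i},\qquad a=\frac{1+\theta}{1-\theta}.\tag{12}$$
Then $(H_i-cI)/\rho$ is an isometry of $L_2$, so $\operatorname{SRG}(H_i)$ lies on the circle. In both cases, the transfer function equals $(\lambda_i)_{J_i}$ at $s=1$. The Laplace transform of any $L_2$ solution of (7) therefore satisfies $(E+M\Lambda)\hat u(1)=\hat d(1)$. There is no solution for $d(t)=e^{-t}d_0$ if $d_0$ lies outside the range of $E+M\Lambda$. ∎

*Proof of Theorem 1.* Take $E=I$ and $M=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. A nonzero null vector of $E+M\Lambda$, with $\Lambda\in\mathcal D(\widehat K)$, consists of nonzero $u_1,u_2$ with $z(u_1,u_2)\in\widehat K_1$ and $z(u_2,-u_1)\in\widehat K_2$. The product of these two numbers is $-1$, which (6) excludes. Theorem 2 now gives stability.

For fixed $d_2$ we have $\Delta u_2=\Delta y_1$. If this increment is nonzero, (1) gives
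$$\|\Delta d_1\|=\|\Delta u_1+\Delta y_2\|\ge|z(\Delta y_1,\Delta u_1)-z(\Delta y_1,-\Delta y_2)|\,\|\Delta y_1\|\ge r\|\Delta y_1\|.$$
Constant complex gains $z_i\in K_i$ with $|1/z_1+z_2|=r$ attain the bound. (If $K_1=\{0\}$, both the gain and $1/r$ are zero.)

If (6) fails, choose $\lambda_i\in\widehat K_i$ with $\lambda_1\lambda_2=-1$. The construction (12) then applies on $L_2(\mathbb C)$, with $J_1$ and $J_2$ both multiplication by $j$. ∎

**Remark 2.** If $\widehat K_i$ is replaced by $\operatorname{fill}(K_i)$ in (6) or (a), then existence, uniqueness and the gain bounds hold for noncausal operators as well. In Step 3, use the single window $[0,\infty)$ and apply Lemma 3 with $Q=\operatorname{fill}(K_i)$. With Remark 1, this recovers the noncausal case of [3, Cor. 1].

### C. Unstable and multi-valued components

A loop transformation extends the sufficient condition to relations $H_i\subseteq L_2^n\times L_2^n$. We work on the Riemann sphere, with $z(0,y)=\infty$ for $y\ne0$.

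**Corollary 1.** *For $i=1,2$, let $\operatorname{SRG}(H_i)\subseteq S_i$, where $S_i$ is a compact symmetric subset of the sphere. Suppose there is a $c_i\in(\mathbb R\cup\{\infty\})\setminus S_i$ such that $F_i=(H_i-c_iI)^{-1}$ is a causal operator on $L_2^n$, where $F_i=H_i$ if $c_i=\infty$. Form $\widehat S_i$ by adding to $S_i$, for each vertical line or circle centred on the real axis that lies in $S_i$, the side not containing $c_i$. If $-1/z\notin\widehat S_2$ for every $z\in\widehat S_1$, then (5) is stable.*

*Proof.* For finite $c_i$, the map $z\mapsto1/(z-c_i)$ takes $S_i$ to a region $K_i\supseteq\operatorname{SRG}(F_i)$, and takes $\widehat S_i$ to $\widehat K_i$. The relation $H_i$ is parameterized by $(u_i,y_i)=(F_i(w_i),w_i+c_iF_i(w_i))$. For $c_i=\infty$, take $K_i=S_i$ and $w_i=u_i$.

In the variables $w_i$, (5) is a network of the form (7), with components $F_i$. If (a) failed for this network, we would obtain nonzero pairs $(u_1,y_1)$ and $(u_2,y_2)=(y_1,-u_1)$ with $z(u_i,y_i)\in\widehat S_i$. This is impossible, as $z(u_2,y_2)=-1/z(u_1,y_1)$. ∎

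For example, the relay and the ideal diode are covered, with $c_i=-1$ and $S_i$ the closed right half plane together with $\infty$.

## V. Example 1: an SRG that surrounds the critical point

Let $\Gamma$ be the boundary of the lens $\{|z-1|\le2\}\cap\{|z+1|\le2\}$, and let $K$ be its closed $0.2$-neighborhood. Then $\operatorname{dist}(0,K)=0.8$.

We claim that $\widehat K=K$. The real points of $K$ are within $0.2$ of $\pm1$. Consider a circle in $K$ centred on the real axis. If both of its real points are near $1$, or both are near $-1$, its disc lies in $K$. Otherwise its centre has modulus at most $0.2$, and its radius is at most $1.2$. Its top point is then within $1.7$ of both $1$ and $-1$, and so at least $0.3$ from $\Gamma$. This is impossible.

Let $K_1=K-1$, and let $K_2$ be the disc with diameter $[2/3,2]$. Then $-K_2^{-1}$ is the disc of radius $1/2$ about $-1$, which misses $\widehat K_1$. By Theorem 1, every causal loop with these SRG bounds is stable, although $K_1$ surrounds $-1$. If the lens is replaced by the unit circle, the conclusion fails: unity feedback around $e^{-s}-1$ requires a delay to be inverted.

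We now show that the encirclement can be a property of the operator itself, and not only of its bound. Let $g$ parameterize the upper half of $\Gamma$ over $[-1,1]$ at constant speed, with $g(\pm1)=\pm1$. Then $g$ is $3$-Lipschitz. For $\epsilon=1/30$, $s\in\mathbb R$ and $v\in\mathbb C\setminus\{0\}$, put
$$\theta(s,v)=\operatorname{sgn}(s)\min\{1,\epsilon\log^+(|s|/|v|)\},\qquad f(s,v)=g(\theta(s,v))\,v,$$
and let $f(s,0)=0$. Define a causal operator on $L_2(\mathbb C)$ by
$$F(u)(t)=\begin{cases}f\big(\operatorname{Re}\int_0^1u,\ u(t)\big),&1\le t<2,\\ g(0)\,u(t),&\text{otherwise.}\end{cases}$$
Compare inputs that are both equal to $\pm1$ on $[0,1)$, equal to $v$ and $0$ respectively on $[1,2)$, and zero afterwards. This shows that $\Gamma\subseteq\operatorname{SRG}(F)$.

For an outer bound, note that $f$ is $3\epsilon$-Lipschitz in $s$. Also, for $0<|v'|\le|v|$,
$$|f(s,v)-f(s,v')-g(\theta(s,v))(v-v')|\le3\epsilon|v'|\log\frac{|v|}{|v'|}\le3\epsilon|v-v'|,$$
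and the left side vanishes if $v'=0$. Every increment therefore satisfies $\|\Delta y-k\,\Delta u\|\le6\epsilon\|\Delta u\|$, where the function $k(t)$ takes values in just one of the arcs $g([0,1])$ and $g([-1,0])$. The point $\Pi(z(\Delta u,k\Delta u))$ is a weighted average of the points $\Pi(k(t))$, so $z(\Delta u,k\Delta u)$ lies on the same arc. By (1), $\operatorname{SRG}(F)\subseteq K$.

Thus the SRG of $H_1=F-I$ lies in $K_1$ and contains a closed curve around $-1$. In unity feedback, the homotopy condition fails at $\tau=1/2$. Separation is lost along every other path of constant gains from $0$ to $1$ as well.

## VI. Example 2: cyclic feedback systems

Place $N\ge3$ causal operators, with SRGs in regions $K_i$, in cascade under unity negative feedback. A nonzero null vector in Theorem 2(a) is a sequence of nonzero vectors $v_0,\dots,v_N=-v_0$ with $z_i=z(v_{i-1},v_i)\in\widehat K_i$. The gains multiply to one, and the angles sum to at least $\pi$. The loop is therefore stable if
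$$z_i\in\widehat K_i,\quad\prod_i|z_i|=1\quad\Longrightarrow\quad\sum_i|\arg z_i|<\pi .$$
No arc property or convexity of the regions is needed.

If $K_i$ is the disc with diameter $[0,\gamma_i]$, then $|z_i|\le\gamma_i\cos(\arg z_i)$. Concavity of $\log\cos$ shows that the implication holds when $\prod_i\gamma_i<\sec^N(\pi/N)$. This is the incremental secant condition treated in [1].

## VII. Conclusions

For causal operators on continuous-time $L_2$ with compact SRG bounds, the circular hull is what must be added to the bounds for separation to decide robust stability. Whenever the test fails, a rational LTI counterexample exists. Whenever it succeeds, the worst-case gain is attained by constant matrices.

The results are exact for the classes defined by the bounds, and an individual loop may be stable when the test fails. Our counterexamples use signals of dimension $2$ or $2N$, and we have not proved necessity for real scalar signals. Proposition 2 relies on causality and on continuous time, and we do not know whether the circular hull suffices for noncausal Lipschitz operators. Corollary 1 does not cover unbounded regions that touch at infinity.

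## Appendix: Proof of Proposition 1

Fix an orthonormal basis $(e_k)$ of an infinite dimensional Hilbert space. We equip the space with the law of $\sum_ks_kg_ke_k$, where the $g_k$ are independent standard Gaussians, $s_k>0$ and $\sum_k s_k^2<\infty$. This measure has full support, and a finite product of such measures is again of this form. Let $\mathcal T$ be the countable dense set of finite rational combinations of the basis. We use three facts.

* (G1) A Lipschitz map from an open set into a Hilbert space is Gâteaux differentiable almost everywhere [18, Ch. 6].
* (G2) If the open set is a ball and the derivative has norm at most $c$ almost everywhere, the map is $c$-Lipschitz.
* (G3) Almost every point $w$ of a Borel set $\Omega$ has the following property: for each $h\in\mathcal T$, there are nonzero $t_k\to0$ with $w+t_kh\in\Omega$.

For the last two, Fubini's theorem shows that the conditional measures on lines parallel to a nonzero $h\in\mathcal T$ are equivalent to Lebesgue measure. Integration along these lines, followed by continuity, gives (G2). Lebesgue's density theorem on these lines gives (G3).

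We first treat one window. The idea is to differentiate the local inverse of $G-\lambda_J$, for a suitable $\lambda$, in a way that tolerates changes in the past input.

**Lemma 5.** *Let $X$ be infinite dimensional, and let $G_p:X\to X$ depend on a parameter $p$ in a Hilbert space, with*
$$\|G_p(u)-G_{p'}(u')\|\le L(\|p-p'\|+\|u-u'\|).$$
*Suppose $Z(G_{p_0},x)\not\subseteq Q$, where $Q$ is a filled region, and let $R>0$. Then some ball $B(p_0,\rho)$ splits into finitely many Borel sets $P_k$. For each of them there are an open ball $V_k\subseteq X$, a Lipschitz map $\psi_k:P_k\times V_k\to B(x,R)$ and a Borel set $S_k\subseteq P_k\times V_k$ such that:*

1. *for each $p\in P_k$, the set $\{v:(p,v)\in S_k\}$ has positive measure;*
2. *for $(p,v)\in S_k$, the maps $\psi_k(p,\cdot)$ and $G_p\circ\psi_k(p,\cdot)$ have Gâteaux derivatives $A$ and $B$ at $v$, $A$ is invertible, and $\operatorname{SRG}(BA^{-1})\not\subseteq Q$.*

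*Proof.* Choose $\lambda\in Z(G_{p_0},x)\setminus Q$ with $\operatorname{Im}\lambda\ge0$, and a chain $\lambda_0,\dots,\lambda_\ell=\lambda$ outside $Q$. Let $L'=L+\max_k|\lambda_k|$, and define decreasing radii by
$$r_0=R,\qquad r_k=\frac{\delta\,r_{k-1}}{2L'}.$$
Choose two points of $B(x,r_\ell)$ whose increments under $G_{p_0}$ satisfy $|z(\Delta u,\Delta y)-\lambda|<\delta$. Let $J$ be given by (3) for these increments, and put
$$\Lambda_k=(\lambda_k)_J,\qquad\Phi_{k,p}=G_p-\Lambda_k.$$
The two points show that $\Phi_{\ell,p_0}$ is not $\delta$-expanding on $B(x,r_\ell)$. By continuity, the same holds for $\Phi_{\ell,p}$ for all $p$ in some ball $B(p_0,\rho)$.

Let $P_k$ consist of those $p$ in this ball for which $k$ is the first index such that $\Phi_{k,p}$ is not $\delta$-expanding on $B(x,r_k)$. Expansion on a given ball is a closed condition on $p$, so $P_k$ is Borel. By Lemma 2, $P_0$ is empty.

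For $p\in P_k$, the maps $\Phi_{0,p},\dots,\Phi_{k-1,p}$ are $\delta$-expanding on $U=B(x,r_{k-1})$. So $\Phi_{k,p}$ is open and $\delta/2$-expanding on $U$. By Lemma 1(1), for each $v\in V_k=B(0,\delta r_{k-1}/2)$ there is a unique $u=\psi_k(p,v)\in U$ with
$$\Phi_{k,p}(u)-\Phi_{k,p}(x)=v.\tag{13}$$
Comparing two instances of (13) gives
$$\tfrac\delta2\|\psi_k(p,v)-\psi_k(p',v')\|\le\|v-v'\|+2L\|p-p'\|,$$
so $\psi_k$ is Lipschitz.

Since $\Phi_{k,p}$ is $L'$-Lipschitz, the range of $\psi_k(p,\cdot)$ contains $B(x,r_k)$. By the choice of $k$, the map $\psi_k(p,\cdot)$ is therefore not $1/\delta$-Lipschitz. Let $S_k$ be the set of $(p,v)$ at which it has a Gâteaux derivative $A$ with $\|A\|>1/\delta$. These conditions can be tested on rational difference quotients in the directions $\mathcal T$, so $S_k$ is Borel. Claim 1 follows from (G1) and (G2).

Now let $(p,v)\in S_k$. By (13), $B$ exists and equals $I+\Lambda_kA$. Put $B_i=B-\Lambda_iA$, so that $B_k=I$. Passing to the limit in difference quotients gives
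$$\|Bh\|\le L\|Ah\|,\qquad\|h\|\le L'\|Ah\|,\qquad\|B_ih\|\ge\delta\|Ah\|\quad(i<k).$$
Hence every operator $\Theta$ on the polygonal path through $-\Lambda_0A,B_0,B_1,\dots,B_k=I$ satisfies
$$\|\Theta h\|\ge\frac\delta2\|Ah\|\ge\frac{\delta}{2L'}\|h\|.$$
By the Neumann series, invertibility propagates along a path with a uniform lower bound. So $A$ is invertible.

Finally, choose $h$ with $\|Ah\|>\|h\|/\delta$, and put $u=Ah$. Then $\|(BA^{-1}-\Lambda_k)u\|=\|h\|<\delta\|u\|$. By (2), $\operatorname{SRG}(BA^{-1})$ has a point within $\delta$ of $\lambda_k$, and this point is outside $Q$. ∎

*Proof of Proposition 1.* Add extra windows, and renumber, to obtain a partition $W_1,\dots,W_m$ of $[0,\infty)$ in increasing order of time. Let $X_\nu=L_2(W_\nu)$ and $x_\nu=x|_{W_\nu}$. Give $L_2^n=\bigoplus_\nu X_\nu$ the product measure.

We first choose tolerances, working backward in time from $R_m=1$. If $W_\nu$ is one of the given windows, apply Lemma 5 to $G_p=H_{W_\nu,p}$ at the point $x_\nu$, with $p_0=(x_1,\dots,x_{\nu-1})$ and $R=R_\nu$. This gives a radius $\rho_\nu$. If $W_\nu$ is an extra window, take $\rho_\nu=1$ and a single piece $P=B(p_0,1)$, with $V=B(0,R_\nu)$, $\psi(p,v)=x_\nu+v$ and $S=P\times V$. In this case $A=I$. In both cases, set $R_{\nu-1}=\min\{R_\nu,\rho_\nu\}/m$. Then
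$$R_1+\dots+R_{\nu-1}<\rho_\nu\quad\text{for all }\nu.\tag{14}$$

Next, working forward in time, we construct Borel sets $\Omega_\nu\subseteq X_1\oplus\dots\oplus X_\nu$ of positive measure, and Lipschitz maps $u^\nu:\Omega_\nu\to\prod_{l\le\nu}B(x_l,R_l)$. We start with the one-point space $\Omega_0$. By (14), $u^{\nu-1}$ takes values in the ball of admissible pasts for $W_\nu$. Some piece $P_k$ of that ball has a preimage of positive measure. For this $k$, set
$$\Omega_\nu=\{(w,v):w\in\Omega_{\nu-1},\ (u^{\nu-1}(w),v)\in S_k\},$$
$$u^\nu(w,v)=\big(u^{\nu-1}(w),\ \psi_k(u^{\nu-1}(w),v)\big).$$
The sections of $S_k$ have positive measure, so $\Omega_\nu$ has positive measure by Fubini's theorem.

Kirszbraun's theorem states that a Lipschitz map from a subset of a Hilbert space into a Hilbert space has a Lipschitz extension to the whole space [18, Ch. 1]. Let $\mathcal U$ be such an extension of $u^m$. By (G1) and (G3), there is a point $w\in\Omega_m$ with the property in (G3), at which $\mathcal U$ and $H\circ\mathcal U$ have Gâteaux derivatives $\mathcal A$ and $\mathcal B$.

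For $h\in\mathcal T\cap X_\nu$, compute $\mathcal Ah$ and $\mathcal Bh$ along points $w+t_kh\in\Omega_m$. At these points the input before $W_\nu$ is a fixed past $p$. By causality, the output before $W_\nu$ is also fixed, and the output on $W_\nu$ is given by $H_{W_\nu,p}$. By density, $\mathcal A$ and $\mathcal B$ are block lower triangular. On the given windows, their diagonal blocks are the operators $A$ and $B$ of Lemma 5. On the extra windows, the diagonal block of $\mathcal A$ is $I$.

It follows that $\mathcal A$ is invertible and $D=\mathcal B\mathcal A^{-1}$ is block lower triangular, with $\operatorname{SRG}(D_{\nu\nu})\not\subseteq Q_\nu$ on each given window. For $h\neq0$, the pair $(\mathcal Ah,\mathcal Bh)$ is a limit of rescaled increments of $H$, and $\mathcal Ah\ne0$. Therefore
$$C=\operatorname{cl}\operatorname{SRG}(D)\subseteq\operatorname{cl}\operatorname{SRG}(H).$$
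By Lemma 4, $C$ is h-convex and $\widehat C$ contains every $\operatorname{SRG}(D_{\nu\nu})$. Hence $\widehat C\not\subseteq Q_\nu$ for each given window. ∎
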